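# Jointly Private Online Resource Allocation with Near-Optimal Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much supply is needed to allocate resources online under joint differential privacy. There are $n$ agents arriving in random order, $m$ resources, and bundles of total size at most $k\le m$. We give a truthful posted-price mechanism that obtains a $1-\alpha$ fraction of the optimal welfare, less an inverse-polynomial term. It needs supply $\widetilde O(\alpha^{-2}+\sqrt k/(\alpha\varepsilon))$ per resource under approximate privacy and $\widetilde O(\alpha^{-2}+k/(\alpha\varepsilon))$ under pure privacy. Every term in these bounds is necessary. The online mechanism of Huang and Zhu (2018) needs supply growing as $\sqrt n$ and guarantees only additive error $\alpha n$. Our welfare accounting resembles the priced consumption corruption of Wang et al. (2026). We show that privately learned prices are extremely close to exact market-clearing prices for the future agents, provided that their recorded consumption is slightly corrupted. Sampling error and privacy noise add up in this one corruption vector, whose welfare cost is linear.

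## 1 Introduction

Online resource allocation assigns limited supplies to agents who arrive one at a time. Under random arrival order, supply $O(\alpha^{-2}\log(2m))$ suffices for a $1-\alpha$ fraction of the offline optimum (Kesselheim et al., 2014; Agrawal and Devanur, 2015; Gupta and Molinaro, 2016). When valuations are sensitive, the standard requirement is joint differential privacy: everything given to the other agents should reveal little about any one agent (Kearns et al., 2014; Hsu et al., 2014).

Privacy conflicts with resource accounting. Prices and stopping decisions depend on recorded consumption, and later agents observe both. If the price of a medical service rises just after one arrival, for instance, the next customer learns what was bought. A private mechanism must therefore act on an inaccurate record.

Wang et al. (2026) analyze inaccurate records in a different problem, contextual bandits with knapsacks under adversarial corruption. Apart from its effect on estimation, an error $c$ in recorded consumption costs them $Z\|c\|_\infty$ in reward, where $Z$ bounds the optimal value per unit of budget. A buffer of $\|c\|_\infty$ restores feasibility. This suggests that privacy noise of size $\sqrt m/\varepsilon$ should require supply only $\sqrt m/(\alpha\varepsilon)$, which is the offline optimum (Huang and Zhu, 2018). The obstacle is that errors accumulate. Perturbing the record after every arrival leads to the online requirement $\widetilde O(\sqrt{mn}/(\alpha\varepsilon))$ of Huang and Zhu (2018). To our knowledge, the optimal online supply has remained open.

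We settle it by showing that all errors can be represented by polylogarithmically many corruptions of the record. The mechanism learns prices from past agents on a dyadic grid of shrinking radii. Each radius halves the remaining price uncertainty and adds one bounded corruption.

**Table 1.** Sufficient supply per resource, omitting logarithmic factors.

| Setting | Privacy | Earlier work (loss $\alpha n$) | This paper (loss $\alpha\,\mathrm{OPT}+\gamma$) |
|---|---|---|---|
| Online | $(\varepsilon,\delta)$ | $\sqrt{mn}/(\alpha\varepsilon)$ | $\alpha^{-2}+\sqrt k/(\alpha\varepsilon)$ |
| Online | $(\varepsilon,0)$ | $m\sqrt n/(\alpha\varepsilon)$ | $\alpha^{-2}+k/(\alpha\varepsilon)$ |
| Offline, fractional | $(\varepsilon,0)$ | $m\sqrt n/(\alpha\varepsilon)$ | $k/(\alpha\varepsilon)$ |

The earlier bounds are from Huang and Zhu (2018). Values lie in $[0,1]$, so $\mathrm{OPT}\le n$. The supply depends polylogarithmically on $1/\gamma$. Theorem 7 matches the last column.

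### 1.1 Main Contributions

**1. Learning error as consumption corruption.** We privately compute prices that nearly coincide with a corrupted equilibrium of a block of agents who have not yet arrived. If the block's share of the supply is $b$, the corruption is $\widetilde O(\sqrt b+\sqrt k/\varepsilon)$ under approximate privacy. For fixed $b$ and $k$, it grows only polylogarithmically with $n$ and $m$.

**2. One online mechanism for two privacy notions.** The allocation theorem requires only a private convex solver. Noisy dual averaging gives approximate privacy with polynomially many demand queries. A digit-by-digit exponential mechanism gives pure privacy, in exponential time. Neither version needs an estimate of $\mathrm{OPT}$ or a nondegeneracy assumption.

**3. Matching lower bounds.** We extend the reduction of Huang and Zhu (2018) to our guarantee and to both privacy notions. The costs of online arrival and of privacy therefore add.

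**Relation to closest work.** Huang and Zhu (2018, 2019) obtain the optimal offline supply under approximate privacy, using access to the whole population. Our prices must instead clear the market for unseen agents, without a statistical cost polynomial in $m$. From Wang et al. (2026) we take the language of consumption corruption; they also price consumption errors linearly and use a protective buffer. They do not study privacy, and we prove the bound that we need.

### 1.2 Related Work

**Jointly private allocation.** Hsu et al. (2014) introduce the billboard method, in which each agent's allocation is computed from her own data and a differentially private public signal. For offline matchings ($k=1$) under pure privacy, they lose $\alpha n$ with supply $\widetilde O(1/(\alpha^3\varepsilon))$. Hsu et al. (2016) treat general convex programs. Huang and Zhu (2018, 2019) and Chen and Chua (2024) use noisy dual updates for offline allocation, and our Gaussian solver belongs to this family. The online mechanism of Huang and Zhu (2018) runs in linear time, whereas ours revisits stored reports.

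**Learning resource prices.** Our doubling schedule comes from Agrawal et al. (2014), whose nonprivate algorithm needs supply $\widetilde O(m/\alpha^2)$. The algorithms cited above with logarithmic dependence on $m$ update after every arrival. Ghuge et al. (2025) show that exponential pricing tolerates errors of order $\alpha^2B$ in cumulative consumption targets, where $B$ is the supply. Optimal privacy requires tolerating order $\alpha B$. Teng and Wang (2026) study the learning of anonymous prices without privacy.

**Private stochastic optimization.** Our localization step uses the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019). Private versions appear in Arora et al. (2023) and, beyond Euclidean geometry, in Bassily et al. (2024). Asi et al. (2021) develop private localization in $\ell_1$ geometry. These private analyses assume independent samples and scale with a worst-case gradient bound, which here corresponds to error $\sqrt n$. We need error $\sqrt B$ under sampling without replacement. We obtain it by localizing the future block directly and bounding the variance through market clearing. Our pure solver uses chaining, which Błasiok et al. (2019) applied to private query release.

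## 2 Model, Privacy, and Benchmark

### 2.1 Interaction and Privacy

There are $m$ resources, each with supply $B$, and a known number $n$ of agents. We assume $1\le B\le n$, since larger supplies never bind. Agent $i$ has a finite *menu* $\mathcal X_i\subset[0,1]\times[0,1]^m$. An option $(v,a)\in\mathcal X_i$ gives value $v$ and consumes the bundle $a$, where $\|a\|_1\le k$ and $1\le k\le m$. Every menu contains the null option $(0,0)$.

**Timing.** An adversary fixes the menus, and the agents then arrive in uniformly random order. Each agent reports her menu and is irrevocably assigned one option. The welfare $W$ is the total assigned value.

**Joint differential privacy.** A mechanism is $(\varepsilon,\delta)$-*jointly private* if, for all input sequences $I,I'$ that differ only in position $t$, and every event $E$ determined by the outputs to the other positions,
$$\Pr\nolimits_I(E)\le e^\varepsilon\Pr\nolimits_{I'}(E)+\delta .$$
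This must hold for every fixed arrival order. Ordinary differential privacy imposes the same inequality on the entire output. We take $\varepsilon\in(0,1]$ and $\delta\in[0,1/2]$, and call the case $\delta=0$ *pure*.

### 2.2 Benchmark, Resource Prices, and Smoothed Demand

**Benchmark.** For a set $N$ of agents and a budget $b$, let
$$\mathrm{OPT}(N,b)=\max\Big\{\sum_{i\in N}v_i:\ (v_i,a_i)\in\operatorname{conv}\mathcal X_i,\ \sum_{i\in N}a_i\le b\mathbf 1\Big\}.$$
Write $\mathrm{OPT}=\mathrm{OPT}([n],B)$ and $Z=\mathrm{OPT}/B$. Given $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$, the goal is $\mathbb E W\ge(1-\alpha)\mathrm{OPT}-\gamma$.

**Resource prices.** For $p\in\mathbb R^m$, agent $i$ has utility $u_i(p)=\max_{(v,a)\in\mathcal X_i}(v-p^\top a)$. Her *demand* $(v_i(p),a_i(p))$ is a maximizer chosen by a fixed rule. We resolve ties by randomized smoothing: each price vector receives a *surcharge* $\zeta$, uniform on $[0,\tau]^m$, with $\tau=\gamma/(4nk)$. Let $\bar u_i(p)$, $\bar v_i(p)$ and $\bar a_i(p)$ be the expectations of $u_i$, $v_i$ and $a_i$ at $p+\zeta$. Their sums over $i\in N$ are $U_N(p)$, $W_N(p)$ and $A_N(p)$.

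The function $u_i$ is convex and piecewise linear, with gradient $-a_i$ almost everywhere. Hence $U_N$ is convex and differentiable, with $\nabla U_N=-A_N$. The laws of $p+\zeta$ and $p'+\zeta$ have total variation distance at most $\|p-p'\|_1/\tau$, so
$$|\bar v_i(p)-\bar v_i(p')|,\ \|\bar a_i(p)-\bar a_i(p')\|_\infty\ \le\ \|p-p'\|_1/\tau. \tag{1}$$

### 2.3 Recorded and Clean Consumption

Fix an operating budget $b^{\rm op}>0$. A price vector $y\ge0$ is a *$\Gamma$-corrupted equilibrium* for $(N,b^{\rm op})$ if some $c\in\mathbb R^m$ with $\|c\|_\infty\le\Gamma$ satisfies
$$A_{N,j}(y)+c_j\le b^{\rm op}\quad\text{for all }j,\ \text{with equality whenever }y_j>0 .$$
Thus the recorded consumption $A_N(y)+c$ clears the market exactly.

**Proposition 1 (Cost of a corrupted record).** *Let $y$ be a $\Gamma$-corrupted equilibrium for $(N,b^{\rm op})$, and let $\Gamma\le b^{\rm op}\le b'$. Then*

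1. $A_N(y)\le(b^{\rm op}+\Gamma)\mathbf 1$;
2. $W_N(y)\ge\dfrac{b^{\rm op}-\Gamma}{b'}\,\mathrm{OPT}(N,b')-|N|k\tau$.

*Proof.* Part 1 follows from the definition. For part 2, let $(v_i^*,a_i^*)$ attain $\mathrm{OPT}(N,b')$ and put $\theta=(b^{\rm op}-\Gamma)/b'\in[0,1]$. Since $\theta(v_i^*,a_i^*)\in\operatorname{conv}\mathcal X_i$, we have $\bar u_i(y)\ge\theta(v_i^*-y^\top a_i^*)-k\tau$. Summing gives
$$U_N(y)\ge\theta\,\mathrm{OPT}(N,b')-(b^{\rm op}-\Gamma)\|y\|_1-|N|k\tau .$$
Each resource with a positive price has clean consumption at least $b^{\rm op}-\Gamma$, so $y^\top A_N(y)\ge(b^{\rm op}-\Gamma)\|y\|_1$. Finally, $W_N(y)\ge U_N(y)+y^\top A_N(y)$ because surcharges are nonnegative. ∎

### 2.4 Notation Summary

**Table 2.** Fixed parameters. Each of $\kappa$, $J$ and $\Lambda$ is $O(\ell)$.

| Symbol | Value | Role |
|---|---|---|
| $\ell$ | $\ln(3nm/\gamma)$ | Logarithmic factor in the rates |
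| $\kappa$ | $\ln(3m)$ | Geometry of the price space |
| $J$ | $\lceil\log_2(48n^3k/\gamma^2)\rceil$ | Number of localization stages |
| $r_h$ | $2n\cdot2^{-h}$ | Radius at stage $h$ |
| $\beta$ | $\gamma/(24n^2J)$ | Failure level of one event |
| $\Lambda$ | $\ln(8mn^2/\beta)$ | Concentration level |

An unsubscripted norm is the $\ell_q$ norm with $q=1+1/\kappa$. The function $\psi(x)=\frac\kappa2\|x\|^2$ is differentiable and $1$-strongly convex in this norm (Ball et al., 1994). Hölder's inequality and direct differentiation give
$$\|x\|\le\|x\|_1\le3\|x\|,\qquad\|\nabla\psi(x)\|_\infty\le\kappa\|x\|. \tag{2}$$

## 3 Private Optimization and Price Localization

Equilibrium prices minimize the dual objective $U_N(p)+b^{\rm op}\mathbf 1^\top p$. Approximate minimization is not enough, because a small price change can move many nearly indifferent agents. We first state what we need from a private solver, and then convert that guarantee into a corrupted equilibrium.

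### 3.1 The Solver Interface

A solver receives a set $S$ of at most $n$ agents, a domain $D=\{p\ge0:\|p-p^0\|\le r\}$ with $p^0\ge0$, and a public differentiable convex function $Q$ with $\|\nabla Q\|_\infty\le n$ on $D$. Write $F=U_S+Q$.

**Condition 1 (Solver with error $\sigma$).** *Here $\sigma\ge\Lambda/\varepsilon$. The solver always returns a point $\widehat p\in D$ and is $(\varepsilon/2,\delta)$-differentially private in $S$. With probability at least $1-\beta$, it satisfies $F(\widehat p)\le\min_DF+\sigma r$.*

**Proposition 2 (Concrete solvers).** *Condition 1 can be met*

1. *for $\delta>0$, with $\sigma=O(\ell\sqrt{k\ln(1/\delta)}/\varepsilon)$, using $n^2|S|$ demand queries and $n^2$ explicit convex minimizations in $m$ variables;*
2. *for $\delta=0$, with $\sigma=O(\ell^3k/\varepsilon)$.*

Appendix A gives both solvers.

### 3.2 Localization on a Dyadic Grid

**Algorithm 1: Localize.** The inputs are blocks of agents $S_0,\dots,S_{J-1}$, an operating budget $b^{\rm op}$, and a weight $\lambda>0$.

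1. Set $p_0=0$.
2. For $h=0,\dots,J-1$, define
$$R_h(p)=\sum_{h'=0}^h\frac{\lambda}{r_{h'}}\psi(p-p_{h'}),\qquad D_h=\{p\ge0:\|p-p_h\|\le r_h\}.$$
Run the solver on $S_h$ and $D_h$ with $Q(p)=b^{\rm op}\mathbf 1^\top p+R_h(p)$, and call its output $p_{h+1}$.
3. Return $p_J$.

In the optimality conditions, the gradient of $R_h$ enters exactly as an error in recorded consumption. The regularization weight doubles as the radius halves, so each stage adds only $O(\kappa\lambda)$ to this error.

**Theorem 3 (A corrupted equilibrium for unseen agents).** *Let $S_0,\dots,S_{J-1},N$ be the agents occupying $J+1$ fixed, disjoint, equally large sets of positions in the random order. Suppose that Condition 1 holds, $b\le n$, and*
$$\lambda=96\sqrt{\Lambda b}+256\sigma,\qquad\Gamma=2\kappa J\lambda,\qquad1\le b^{\rm op}\le b-\Gamma .$$
*With probability at least $1-2J\beta$, there is a $\Gamma$-corrupted equilibrium $y$ for $(N,b^{\rm op})$ with $\|y-p_J\|_1\le\tau\gamma/(4n)$. If instead $S_0=\dots=S_{J-1}=N$, the same conclusion holds with $\lambda=256\sigma$.*

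**Proof overview.** We track the minimizer of the regularized dual of $N$. At stage $h$, we compare $S_h$ and $N$ at the minimizer for their union. This point does not depend on how the union is split, so concentration at a single price vector suffices. Market clearing bounds the variance there by $O(b)$, and strong convexity then halves the distance. Appendix B contains the proof.

## 4 Online Allocation with Private Prices

### 4.1 Algorithm and Inputs

Let $H=\lceil\log_2(8/\alpha)\rceil$ and $s_d=2^d\lfloor n/(J2^H)\rfloor$. For $d=0,\dots,H-1$, *epoch* $d$ consists of positions $Js_d+1,\dots,2Js_d$. For $d\le H-2$, set
$$b_d=\frac{Bs_d}n,\quad\lambda_d=96\sqrt{\Lambda b_d}+256\sigma,\quad\Gamma_d=2\kappa J\lambda_d,\quad b_d^{\rm op}=b_d-3\Gamma_d .$$
The stopping buffer is $\Gamma_{\rm stop}=12\Lambda/\varepsilon$, and the *total corruption* is $G=2J\sum_{d=0}^{H-2}\Gamma_d$.

**Algorithm 2: Private posted prices.**

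1. Draw independent Laplace variables $\omega_0$ of scale $4/\varepsilon$ and $\omega_1,\dots,\omega_n$ of scale $8/\varepsilon$.
2. After epoch $d\le H-2$, split it into $J$ consecutive blocks of size $s_d$. Run Algorithm 1 on these blocks with $(b_d^{\rm op},\lambda_d)$. Its output is the base price for epoch $d+1$.
3. Before arrival $t$, let $f_t$ be the largest amount consumed so far of any resource. If $f_t+\omega_t-\omega_0\ge B-1-\Gamma_{\rm stop}$, give the null option to this and all later agents.
4. Otherwise, if $t$ lies in one of epochs $1,\dots,H-1$, post the base price plus a fresh surcharge and assign the agent her demand. All other agents receive the null option.

An agent's report affects neither her own prices nor her own stopping test. If she pays the posted prices, truthful reporting is therefore a dominant strategy.

### 4.2 Welfare, Privacy, and Resource Guarantees

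**Theorem 4 (Online allocation).** *There is a universal constant $C$ such that the following holds. Suppose that Condition 1 holds and $B\ge C(\ell^6/\alpha^2+\ell^4\sigma/\alpha)$. Then:*

1. *Algorithm 2 is $(\varepsilon,\delta)$-jointly private.*
2. *For every arrival order, it respects all supplies with probability at least $1-\gamma$.*
3. *Under random arrival order,*
$$\mathbb EW\ \ge\ (1-\alpha/2)\,\mathrm{OPT}-5ZG-\gamma\ \ge\ (1-\alpha)\,\mathrm{OPT}-\gamma .$$

*If the algorithm also stops whenever $f_t>B-1$, then it always respects all supplies, part 3 still holds, and it is $(\varepsilon,\delta+4\gamma)$-jointly private.*

**Proof overview.** Each agent enters at most one solver call, and the stopping time is released privately. For welfare, we divide epoch $d+1$ into $2J$ blocks of size $s_d$ and apply Theorem 3 to each. Proposition 1 charges their corruptions linearly, which gives the term $5ZG$. The buffers keep total consumption below the stopping threshold. Appendix C contains the proof.

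### 4.3 Concrete Rates

Substituting Proposition 2 into Theorem 4 gives the online rows of Table 1.

**Corollary 5 (Online supply).** *For a universal constant $C$, the conclusions of Theorem 4 hold if*

1. $\delta>0$ *and* $B\ge C\ell^6\Big(\dfrac1{\alpha^2}+\dfrac{\sqrt{k\ln(1/\delta)}}{\alpha\varepsilon}\Big)$; *or*
2. $\delta=0$ *and* $B\ge C\ell^7\Big(\dfrac1{\alpha^2}+\dfrac{k}{\alpha\varepsilon}\Big)$.

**Corollary 6 (Offline supply under pure privacy).** *If $B\ge C\ell^6k/(\alpha\varepsilon)$, there is an $(\varepsilon,0)$-jointly private offline mechanism whose fractional allocation, with probability at least $1-\gamma$, is feasible and has value at least $(1-\alpha)\mathrm{OPT}-\gamma$.*

**Comparison of rates.** When $B=\Theta(n)$, Corollary 5 gives welfare loss $\widetilde O(\sqrt n+\sqrt k/\varepsilon)$ under approximate privacy. The bound of Huang and Zhu (2018) corresponds to $\widetilde O(\sqrt{mn}/\varepsilon)$. Their supply requirement is at most $n$ only if $\sqrt n\ge1/\alpha$, and it is then at least $\alpha^{-2}$. Up to logarithms, our requirement is therefore never larger. Algorithm 2 also uses only $O(\log(2/\alpha))$ base price vectors.

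## 5 Necessary Supply

**Theorem 7 (Lower bounds).** *Let $B$ and $k$ be positive integers, $m=k$, $n=(k+1)B$, and $\gamma\le\alpha\le1/672$. Suppose that, on every instance, an $(\varepsilon,\delta)$-jointly private mechanism is feasible with probability at least $1-\gamma$ and has $\mathbb EW\ge(1-\alpha)\mathrm{OPT}-\gamma$.*

1. *If $\delta\le1/(48B)$, then $B=\Omega(\sqrt k/(\alpha\varepsilon))$.*
2. *If $\delta=0$, then $B=\Omega(k/(\alpha\varepsilon))$.*
3. *If the mechanism is online and $B$ exceeds a universal constant, then $B=\Omega(\alpha^{-2})$.*

*Parts 1 and 2 also apply to offline fractional mechanisms.*

**Proof overview.** Following Huang and Zhu (2018), we add low-value agents who take up the leftover supply. Their allocations reveal the column sums of a private database. Part 3 is the known nonprivate barrier (Kleinberg, 2005; Agrawal et al., 2014; Arlotto and Gurvich, 2019). Appendix D contains the proof.

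## 6 Conclusion and Limitations

Up to logarithmic factors, private online allocation needs the sum of the nonprivate online supply and the private offline supply. The proof expresses both sources of error as consumption corruption and pays for that corruption once. We have not optimized the logarithmic factors, and we work in exact real arithmetic. The pure-privacy solver takes exponential time. The mechanism also queries past agents' menus at new prices, so the optimal supply remains open for a seller who observes only purchases.

## Appendix A. Private Solvers

This appendix proves Proposition 2. Throughout, $\|\nabla F\|_\infty\le2n$ on $D$. Raising $\sigma$ to $\Lambda/\varepsilon$, if necessary, does not change either stated order.

### A.1 Dual Averaging with a Gaussian Record

Put $\sigma_0=6\sqrt{k\ln(1/\delta)}/\varepsilon\ge1$ and $\eta=r\sqrt\kappa/(15n^2\sigma_0\sqrt\Lambda)$. For $t=1,\dots,n^2$, compute
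$$x_t=\arg\min_{x\in D}\Big\{\eta\sum_{t'<t}g_{t'}^\top x+\psi(x-p^0)\Big\},\qquad g_t=\nabla Q(x_t)-\Big(\sum_{i\in S}a_i(x_t+\zeta_t)+\xi_t\Big).$$
Here $\zeta_t$ is a fresh surcharge and $\xi_t\sim\mathcal N(0,n^2\sigma_0^2I)$. Return the average of the $x_t$.

**Privacy.** We use three facts about zero-concentrated differential privacy, or zCDP (Bun and Steinke, 2016):

- Gaussian noise of variance $v$ on a query of Euclidean sensitivity $\Delta$ gives $\Delta^2/(2v)$-zCDP.
- These parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

Any two bundles satisfy $\|a-a'\|_2^2\le2k$. The whole run therefore has $\rho=k/\sigma_0^2=\varepsilon^2/(36\ln(1/\delta))$, and $\rho+\varepsilon/3\le\varepsilon/2$.

**Accuracy.** Let $\Delta_t=g_t-\nabla F(x_t)$. Given the past, $w^\top\Delta_t$ is a centered variable bounded by $n\|w\|_1$ plus an independent Gaussian. It is thus sub-Gaussian with parameter $2n\sigma_0\|w\|_1$. By (2), martingale concentration, and a union bound, the following hold together with probability at least $1-\beta$:
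$$\max_t\|\Delta_t\|_\infty\le2n\sigma_0\sqrt{2\Lambda},\qquad\Big\|\sum_t\Delta_t\Big\|_\infty\le2n^2\sigma_0\sqrt{2\Lambda},$$
$$\Big|\sum_t\Delta_t^\top(x_t-p^0)\Big|\le6rn^2\sigma_0\sqrt{2\Lambda}.$$
On this event the dual norm satisfies $\|g_t\|_*\le3\|g_t\|_\infty\le15n\sigma_0\sqrt\Lambda$. The regret bound for follow-the-regularized-leader with a $1$-strongly convex regularizer (Shalev-Shwartz, 2012) gives, for every $x\in D$,
$$\sum_tg_t^\top(x_t-x)\le\frac{\psi(x-p^0)}\eta+\eta\sum_t\|g_t\|_*^2\le23\,rn^2\sigma_0\sqrt{\kappa\Lambda}.$$
Replacing $g_t$ by $\nabla F(x_t)$ adds at most $12rn^2\sigma_0\sqrt{2\Lambda}$. By convexity, the average iterate has excess at most $40r\sigma_0\sqrt{\kappa\Lambda}$. This proves part 1. ∎

### A.2 Selecting Prices Digit by Digit

Let $P=\lceil\log_2(2nm)\rceil$. For $t=0,\dots,P$, let $\mathcal L_t$ be the set of vectors in $r2^{-t}\{-1,0,1\}^m$ with at most $3\cdot2^t$ nonzero entries. Then $\ln|\mathcal L_t|\le3\cdot2^t\ln(2m+1)\le3\kappa2^t$. Call a path $(w_0,\dots,w_P)\in\prod_t\mathcal L_t$ *admissible* if its endpoint $p^0+\sum_tw_t$ lies in $D$. Admissibility does not depend on $S$.

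**Approximation.** Let $p^*$ minimize $F$ on $D$, and write each $|p_j^*-p_j^0|/r\in[0,1]$ in binary. These numbers sum to at most $3$, so at most $3\cdot2^t$ of them contain the digit $2^{-t}$. Keeping digits $0,\dots,P$ and restoring signs gives a path. Each coordinate of its endpoint lies between $p_j^0$ and $p_j^*$, so the path is admissible. Its endpoint has excess at most $2n\cdot mr2^{-P}\le r$.

**The solver.** For a prefix that has an admissible completion, let $V(w_0,\dots,w_t)$ be the least value of $F$ at the endpoint of such a completion. Suppose that $w_0,\dots,w_{t-1}$ have been chosen, and put $x=p^0+\sum_{t'<t}w_{t'}$. Among the $w\in\mathcal L_t$ that permit an admissible completion, select $w_t$ by the exponential mechanism with privacy $\varepsilon'=\varepsilon/(2P+2)$ and cost
$$V(w_0,\dots,w_{t-1},w)-U_S(x).$$
Return the endpoint of the selected path.

**Privacy and accuracy.** Every completion ends within $\ell_\infty$ distance $2r2^{-t}$ of $x$, and each $\bar u_i$ is $k$-Lipschitz in $\ell_\infty$. Replacing one agent therefore changes each cost by at most $4kr2^{-t}$.

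For costs of sensitivity $\Delta$ on $M$ candidates, the exponential mechanism is $\varepsilon'$-private. With probability at least $1-e^{-\Lambda}$, it returns a cost within $2\Delta(\ln M+\Lambda)/\varepsilon'$ of the minimum (McSherry and Talwar, 2007; Dwork and Roth, 2014). The $P+1$ selections compose to $\varepsilon/2$. With probability at least $1-\beta$, each step $t$ increases $V$ by at most
$$\frac{16(P+1)kr}{\varepsilon}\big(3\kappa+2^{-t}\Lambda\big).$$
Summing over $t$ and adding the approximation error gives excess $O(\ell^3kr/\varepsilon)$. This proves part 2. ∎

## Appendix B. Proof of the Localization Guarantee

For a block $T$, write $F_{T,h}(p)=U_T(p)+b^{\rm op}\mathbf 1^\top p+R_h(p)$, with $R_{-1}=0$. For $h\ge0$, this function is $(\lambda/r_h)$-strongly convex. Let $y_h$ minimize $F_{N,h}$ over $p\ge0$.

### B.1 The Size of the Corruption

**Lemma 8.** *If $0\le h<J$ and $\|p-p_h\|=xr_h$, then $\|\nabla R_h(p)\|_\infty\le\Gamma\max\{1,x/2\}$.*

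*Proof.* Every solver output lies in its domain. For $h'\le h$, this gives $\|p_h-p_{h'}\|\le r_{h'}+\dots+r_{h-1}=2r_{h'}-2r_h$, and hence $\|p-p_{h'}\|\le\max\{2,x\}r_{h'}$. By (2), each of the at most $J$ terms of $\nabla R_h(p)$ has $\ell_\infty$ norm at most $\kappa\lambda\max\{2,x\}$. ∎

In particular, $\|\nabla Q\|_\infty\le b^{\rm op}+\Gamma\le n$ on $D_h$, so every solver call is valid.

### B.2 Concentration at One Price Vector

Let $z_h$ minimize $\frac12(F_{S_h,h}+F_{N,h})$ over $p\ge0$.

**Lemma 9.** *For each $h$, with probability at least $1-\beta$, every resource $j$ satisfies*
$$|A_{S_h,j}(z_h)-A_{N,j}(z_h)|\le\sqrt{2\Lambda\big(A_{S_h,j}(z_h)+A_{N,j}(z_h)\big)} .$$

*Proof.* Pair the positions of $S_h$ with those of $N$. Condition on the agents in all other positions, on the solver's randomness before stage $h$, and on the unordered pair of agents in each pair of positions. This fixes $p_0,\dots,p_h$ and $z_h$. The orientations of the pairs remain independent and uniform.

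The difference in the statement is then a sum of terms $\pm(a-a')$ with independent uniform signs, where $a,a'\in[0,1]$ are the smoothed demands of a pair for resource $j$. Since $(a-a')^2\le a+a'$, Hoeffding's inequality and a union bound give failure probability at most $2me^{-\Lambda}\le\beta$. ∎

### B.3 Induction over the Grid

*Proof of Theorem 3.* With probability at least $1-2J\beta$, the conclusion of Lemma 9 and the solver guarantee hold at every stage. On this event we prove that
$$\|y_{h-1}-p_h\|\le r_h/2\qquad(h=0,\dots,J). \tag{3}$$
For $h=0$, we have $\|y_{-1}\|\le b^{\rm op}\|y_{-1}\|_1\le F_{N,-1}(0)\le n=r_0/2$.

Suppose that (3) holds at some $h<J$. The point $y_{h-1}$ minimizes $F_{N,h-1}$, and $y_h$ minimizes the same function plus a positive multiple of $\|p-p_h\|^2$. Adding the two optimality inequalities gives
$$\|y_h-p_h\|\le\|y_{h-1}-p_h\|\le r_h/2. \tag{4}$$

**Variance bound.** Abbreviate $S=S_h$ and $z=z_h$. Put $x=\|z-p_h\|/r_h$ and $\chi=\max\{1,x/2\}$. The gradient of the averaged objective at $z$ is nonnegative. Lemma 8 therefore gives
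$$\tfrac12\big(A_S(z)+A_N(z)\big)\le(b^{\rm op}+\Gamma\chi)\mathbf 1\le b\chi\mathbf 1 .$$
By Lemma 9,
$$\nu:=\tfrac12\|A_S(z)-A_N(z)\|_\infty\le\sqrt{\Lambda b\chi}\le\lambda\chi/96. \tag{5}$$
For $T\in\{S,N\}$, the gradient $\nabla F_{T,h}(z)$ is within $\nu$ of the averaged gradient in $\ell_\infty$. Optimality of $z$, strong convexity, and (2) now give, for all $p\ge0$,
$$F_{T,h}(p)-F_{T,h}(z)\ge\frac{\lambda}{2r_h}\|p-z\|^2-3\nu\|p-z\|. \tag{6}$$

**The unseen block.** Apply (6) with $T=N$ and $p=y_h$. The left side is nonpositive, so $\|y_h-z\|\le6\nu r_h/\lambda\le\chi r_h/16$. Together with (4), this gives $x\le1/2+\chi/16$, which forces $x<1$. Hence $\chi=1$, $z\in D_h$, and $\|y_h-z\|\le r_h/16$.

**The training block.** Apply (6) with $T=S$ and $p=p_{h+1}$. Since $z\in D_h$, the left side is at most $\sigma r_h\le\lambda r_h/256$. For $w=\|p_{h+1}-z\|/r_h$, we obtain $w^2/2-w/32\le1/256$, so $w\le1/8$. Thus $\|y_h-p_{h+1}\|\le3r_h/16\le r_{h+1}/2$, which completes the induction.

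**Conclusion.** Take $y=y_{J-1}$ and $c=-\nabla R_{J-1}(y)$. The optimality conditions for $y$ say that $A_N(y)+c\le b^{\rm op}\mathbf 1$, with equality where $y_j>0$. By (4) and Lemma 8, $\|c\|_\infty\le\Gamma$. By (2) and (3), $\|y-p_J\|_1\le3n2^{-J}\le\tau\gamma/(4n)$.

If every $S_h$ equals $N$, then $\nu=0$ and (5) is unnecessary. The rest of the argument uses only $\lambda\ge256\sigma$. ∎

## Appendix C. Proof of the Allocation Guarantees

Sections C.1–C.3 prove Theorem 4.

### C.1 Calibration

The supply assumption gives $n\ge B\ge64J/\alpha^2$ and $H=O(\ell)$. Since $b_d\le B2^{d-H}/J$,
$$G\le4\kappa J^2\big(192\sqrt{\Lambda B/J}+256H\sigma\big)=O\big(\ell^3\sqrt B+\ell^4\sigma\big).$$
For $C$ large enough, $G\le\alpha B/64$.

Because $2^H\le16/\alpha$, we have $b_0\ge\alpha B/(32J)$. It follows that $\Gamma_0\le G/(2J)\le b_0/4$. The ratio $\Gamma_d/b_d$ decreases with $d$, so for every $d$,
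$$b_d\ge4\Gamma_d,\qquad b_d^{\rm op}\ge\Gamma_d\ge1,\qquad1+\sqrt{2\Lambda b_d}+\Lambda\le\Gamma_d. \tag{7}$$
The last inequality uses $b_d\ge\Gamma_d\ge192\sqrt{\Lambda b_d}$, which implies $\Lambda\le b_d$. Also, $G\ge1024\sigma>2\Gamma_{\rm stop}+1$.

The number of positions outside epochs $1,\dots,H-1$ is at most $2Js_0+J2^H\le\alpha n/2$.

### C.2 Privacy and Feasibility

The base prices depend on reported menus and not on earlier allocations. We may therefore regard all of them as computed before the stopping tests. Each agent enters at most one solver call, and later calls depend on her data only through that call's output. The sequence of base prices is thus $(\varepsilon/2,\delta)$-differentially private.

Fix the base prices and surcharges, and define each $f_t$ as if the algorithm never stopped. This does not change the stopping time. Each $f_t$ has sensitivity one. For such queries, reporting the first threshold crossing with the Laplace scales of step 1 is $\varepsilon/2$-private (AboveThreshold; Dwork and Roth, 2014, Theorem 3.23).

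The posted prices and stopping time are therefore $(\varepsilon,\delta)$-private together. Each agent's output depends only on these and her own menu. Part 1 follows by post-processing, as in the billboard lemma of Hsu et al. (2014).

With probability at least $1-(n+1)e^{-\Lambda}\ge1-\beta$,
$$|\omega_t-\omega_0|\le\Gamma_{\rm stop}\quad\text{for all }t. \tag{8}$$
On this event an agent is served only when $f_t<B-1$, which proves part 2. On the same event, the additional stopping rule in the theorem changes nothing. Adding it therefore increases $\delta$ by at most $(1+e^\varepsilon)\beta\le4\gamma$.

### C.3 Welfare

Consider first the run without stopping, and let $W'$ be its welfare. Fix an optimal fractional allocation $(v_i^*,a_i^*)$ for the whole population. Divide each epoch $d+1$ into $2J$ *test blocks* of size $s_d$. For a test block $N$ with base price $p$, consider three events:

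- **(a)** The conclusion of Theorem 3 holds for $N$, with $b=b_d$.
- **(b)** The realized consumption of $N$ is at most $(b_d-\Gamma_d)\mathbf 1$.
- **(c)** $\sum_{i\in N}a_i^*\le(b_d+\Gamma_d)\mathbf 1$.

Event (a) fails with probability at most $2J\beta$. When it holds, Proposition 1 and (1) give $A_N(p)\le(b_d-2\Gamma_d+1)\mathbf 1$.

By Bernstein's inequality, a sum of independent $[0,1]$ variables with mean at most $b$ exceeds its mean by more than $\sqrt{2\Lambda b}+\Lambda$ with probability at most $e^{-\Lambda}$. The same bound holds for sampling without replacement (Hoeffding, 1963). The posted surcharges are independent of the order and the base prices. By (7), event (b) therefore fails with probability at most $\beta$ given (a). Event (c) also fails with probability at most $\beta$.

Let $\mathcal E$ be the event that (8) holds and that (a)–(c) hold for all test blocks. There are at most $n$ test blocks, so $\Pr(\mathcal E^c)\le5nJ\beta\le\gamma/(4n)$.

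**Stopping.** On $\mathcal E$, the total consumption of each resource is at most $B-G<B-1-2\Gamma_{\rm stop}$. Neither stopping rule is triggered, so $W=W'$. Hence $\mathbb EW\ge\mathbb EW'-\gamma/4$.

**Pricing the corruption.** Put $\theta_N=(b_d-4\Gamma_d)/(b_d+\Gamma_d)\in[0,1]$. On $\mathcal E$, apply Proposition 1 with $b'=b_d+\Gamma_d$, followed by (c) and (1). This gives
$$W_N(p)\ge\theta_N\sum_{i\in N}v_i^*-\frac{\gamma|N|}{2n}.$$
We have $\mathbb EW'=\sum_N\mathbb EW_N(p)$, and the complement of $\mathcal E$ costs at most $n\Pr(\mathcal E^c)\le\gamma/4$. Therefore
$$\mathbb EW\ge\mathrm{OPT}\sum_N\theta_N\frac{|N|}n-\gamma .$$
Finally, $\theta_N\ge1-5\Gamma_d/b_d$ and $|N|/(nb_d)=1/B$. The test blocks cover at least a $1-\alpha/2$ fraction of the positions, so the sum is at least $1-\alpha/2-5G/B\ge1-\alpha$. This proves part 3, with or without the additional stopping rule. ∎

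### C.4 The Offline Case

*Proof of Corollary 6.* Run Algorithm 1 with every block equal to $[n]$, using the pure solver with $\varepsilon/J$ in place of $\varepsilon$. Take $b=B$, $\lambda=256\sigma$, and $b^{\rm op}=B-\Gamma-1$. Then $\Gamma=O(\ell^6k/\varepsilon)$, so the supply assumption gives $2\Gamma+1\le\alpha B$.

Assign agent $i$ the fractional option $(\bar v_i(p_J),\bar a_i(p_J))$. Composition and the billboard argument give joint privacy. On the event of Theorem 3, apply Proposition 1 with $b'=B$, followed by (1). Each resource has consumption at most $b^{\rm op}+\Gamma+1=B$, and the value is at least $(1-(2\Gamma+1)/B)\mathrm{OPT}-\gamma$. ∎

## Appendix D. Proof of the Lower Bounds

This appendix proves Theorem 7.

### D.1 From Allocations to Column Sums

Given rows $x_1,\dots,x_B\in\{0,1\}^k$, create $B$ *data agents*. The only non-null option of data agent $i$ is $(1,x_i)$. For each resource $j$, add $B$ *probe agents* who value one unit of $j$ at $1/(2k)$. Let $X_j=\sum_ix_{ij}$. Serving every data agent and filling the remaining supply with probes gives value
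$$V=B+\frac1{2k}\sum_j(B-X_j)\in[B,3B/2].$$

Let $\widehat X_j$ be $B$ minus the amount of resource $j$ assigned to probes. It depends only on the probes' outputs, so $\widehat X$ is $(\varepsilon,\delta)$-differentially private in the rows.

Consider a feasible outcome that rejects a total mass $R$ of data agents and leaves $w_j$ units of resource $j$ unused. Then $W\le V-R/2-\frac1{2k}\sum_jw_j$ and $|\widehat X_j-X_j|\le R+w_j$. Hence $\frac1k\|\widehat X-X\|_1\le2(V-W)$. On an infeasible outcome, the left side is at most $B$ and the right side is at least $-B$. It follows that
$$\frac1k\,\mathbb E\|\widehat X-X\|_1\le2(V-\mathbb EW)+2B\gamma\le7\alpha B. \tag{9}$$

### D.2 Rescaling

Put $M=\lceil336\alpha B\rceil$, $g=\min\{\lfloor1/\varepsilon\rfloor,M\}$, and $s=\lceil M/g\rceil$. If $s=1$, then $sg=M\le B$. If $s\ge2$, then $g=\lfloor1/\varepsilon\rfloor\le M-1$, and
$$\frac s{2\varepsilon}\le sg\le2(M-1)<672\alpha B\le B. \tag{10}$$

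Take a database of $s$ rows in $\{\pm1\}^k$. Convert it to bits, repeat each row $g$ times, and pad with zero rows. Rescaling and clipping $\widehat X$ gives an estimate $\phi\in[-1,1]^k$ of the mean row. By (9), its expected average coordinate error is at most $14\alpha B/(sg)\le1/24$. By group privacy, $\phi$ is $(1,\delta')$-private with $\delta'=3g\delta$. In parts 1 and 2, $s\delta'\le1/16$.

The case $s=1$ is impossible. The average coordinate of $\phi$ would be positive with probability at least $23/24$ on the row $\mathbf 1$, and at most $1/24$ on the row $-\mathbf 1$, contradicting privacy. By (10), it remains to bound $s$ from below.

### D.3 The Three Bounds

**Approximate privacy.** The fingerprinting lemma (Bun et al., 2017) states the following. If $\mu$ is uniform on $[-1,1]$ and $x_1,\dots,x_s$ are conditionally independent signs with mean $\mu$ and average $\bar x$, then every $f:\{\pm1\}^s\to[-1,1]$ satisfies
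$$\mathbb E\Big[f(x)\sum_i(x_i-\mu)+2|f(x)-\bar x|\Big]\ge\frac13 .$$
Generate the $k$ columns independently in this way, and put $T_i=\phi^\top(x_i-\mu)$, where $\mu$ is now the vector of column means. Applying the lemma to each column gives $\sum_i\mathbb ET_i\ge k/4$.

Define $T_i'$ in the same way, but compute $\phi$ after resampling row $i$. Conditional independence gives $\mathbb E|T_i'|\le\sqrt k$. Since $T_i\le2k$, integrating the privacy inequality gives $\mathbb ET_i\le e\sqrt k+2k\delta'$. Thus $k/4\le es\sqrt k+k/8$, and $s\ge\sqrt k/(8e)$. This proves part 1.

**Pure privacy.** We use the packing argument of Hardt and Talwar (2010). Let all rows equal a uniform $x\in\{\pm1\}^k$. By Markov's inequality, the signs of $\phi$ agree with $x$ in at least $3k/4$ coordinates with probability at least $1/2$. By group privacy, the output on a fixed database does so with probability at least $e^{-s}/2$. That output is independent of $x$, so Hoeffding's inequality bounds this probability by $e^{-k/8}$. Hence $s\ge\max\{2,k/8-1\}=\Omega(k)$, which proves part 2.

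**Online arrival.** For all large $B$, Arlotto and Gurvich (2019) give a single-resource instance with at most $2B$ unit-demand agents on which every feasible online policy loses $\Omega(\sqrt B)$ in expectation. Its values are i.i.d. on a fixed three-point set, which we scale into $[0,1]$. Pad it with agents who have only the null option, and make the given mechanism feasible by rejecting any excess demand. The resulting policy loses at most $\alpha B+\gamma+2B\gamma\le4\alpha B$. Therefore $\alpha B=\Omega(\sqrt B)$, which proves part 3. ∎
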